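# Loss-Tolerant Distinguishing Implies Quantum State Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chia, Liang, and Song obtained circuit lower bounds from state tomography by first converting a learner into a distinguisher from Haar random states. We prove worst-case converses to this conversion for distinguishers that tolerate the loss of qubits.

Consider $n$-qubit pure states of polynomial-size circuits, and a distinguisher that receives only $\lceil n/2+n^{0.99}\rceil$ qubits of each copy. Allow $2^{n^{o(1)}}$ copies and $O(2^{n^c})$ time, for a constant $c$ independent of the circuit size. We show that such a distinguisher exists if and only if every reduced state can be learned in trace distance from its own copies. If the distinguisher runs in polynomial time with inverse-polynomial advantage, then pure states and unitaries of polynomial-size circuits can be learned in polynomial time, the latter in entanglement fidelity.

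For any Clifford-invariant class of pure states, an $m$-copy distinguisher with advantage $\varepsilon$ that tolerates the loss of $g<n/2$ qubits yields a learner with $2^{n-2g}\,\mathrm{poly}(n,m/\varepsilon)$ copies and fidelity $\Omega(\varepsilon^2/m)$. The factor $2^{n-2g}$ is optimal in this generality. The main ingredient of the paper is a reduction from mixed-state tomography to mixedness testing.

## 1 Introduction

A tomography algorithm must produce a classical description of an unknown state. A distinguisher only has to notice that the state is not Haar random. Chia, Liang, and Song [CLS24] showed that for a circuit class, even a distinguisher with $2^{n^{0.99}}$ copies and $O(2^{n^c})$ time implies circuit lower bounds. Their theorem about tomography follows, because a SWAP test turns a learner into a distinguisher.

Under the heading "Distinguishing Without Learning", they point out that the converse may fail. For Boolean functions, converses of this kind are central results. Natural proofs imply learning with membership queries [CIKK16], and refuting random labels implies PAC learning [Vad17, KL18]. It is not clear which decision problem should play this role for quantum states. A state $|0\rangle\otimes|\phi\rangle$ is easy to tell from Haar random, however hard $|\phi\rangle$ is to learn.

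That distinguisher relies on structure in a small part of the state. We show that the converse holds for distinguishers that survive the loss of almost half the qubits, once the learner is also asked to handle subsystems.

**Theorem 1.1** (Informal statement of Corollary 4.8). *Allow $2^{n^{o(1)}}$ copies and $O(2^{n^c})$ time, for some constant $c$ independent of the circuit size. For $n$-qubit pure states of polynomial-size circuits, either all or none of the following are possible.*

1. *Distinguishing the state from Haar random, given only the first $\lceil n/2+n^{0.99}\rceil$ qubits of each copy.*
2. *Learning any reduced state to fidelity $2^{-n^{o(1)}}$, given copies of that reduced state alone.*
3. *Learning any reduced state to trace distance $1/n$, given copies of that reduced state alone.*

*The same holds with $2^{n^{o(1)}}$ replaced throughout by polynomial or quasi-polynomial bounds.*

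The third task includes learning the whole state. The two resource bounds exclude the two generic algorithms: full tomography uses too many copies, and a search over circuits uses too much time.

Behind this theorem is a reduction that does not mention circuits. *Mixedness testing* asks whether a state is maximally mixed or at trace distance at least $1/2$ from maximally mixed.

**Theorem 1.2** (Informal statement of Theorem 4.7). *Let a class of possibly mixed states contain $|0\rangle$ and be closed under tensor products, Clifford unitaries, and discarding qubits. Suppose it has a mixedness tester with $m(n)=2^{n^{o(1)}}$ copies and time $t(n)$, both nondecreasing. Then it can be learned to any inverse-polynomial trace distance with $\mathrm{poly}(N,m(N))$ copies and time $\mathrm{poly}(2^N,t(N))$, where $N=\mathrm{poly}(n)$.*

For pure states and unitaries, a different reduction avoids the exponential time.

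**Theorem 1.3** (Informal statement of Theorems 5.2 and 5.4). *Suppose the first task of Theorem 1.1 can be solved for size-$s$ circuits in time $\mathrm{poly}(s)$ with advantage $1/\mathrm{poly}(s)$. Then in time $\mathrm{poly}(s,1/\eta)$ one can learn:*

- *a circuit preparing any size-$s$ pure state to trace distance $\eta$, from copies of the state;*
- *a circuit implementing any size-$s$ unitary with entanglement fidelity $1-\eta$, from copies of its Choi state.*

Finally, we determine what a smaller loss is worth.

**Theorem 1.4** (Informal statement of Theorem 6.1 and Proposition 6.2). *Let a Clifford-invariant class of $n$-qubit pure states have an $m$-copy, time-$t$ distinguisher with advantage $\varepsilon$ that tolerates the loss of $g<n/2$ qubits. Then it can be learned to fidelity $\Omega(\varepsilon^2/m)$ with $2^{n-2g}\,\mathrm{poly}(n,m/\varepsilon)$ copies and time $\mathrm{poly}(t,2^n,1/\varepsilon)$. For each $g\ge3\log n$, some such class makes the copy bound tight up to $\mathrm{poly}(n)$ factors.*

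Thus each lost qubit that the distinguisher tolerates saves the learner a factor of four.

### 1.1 Proof Techniques

**Why a hybrid argument is not enough.** A hybrid argument converts a tester into an observable that recognizes one copy of the state with the help of further copies. Classical helper samples can be written into the hypothesis, but quantum ones cannot. The SWAP test, for example, recognizes every pure state with one helper copy, although learning requires exponentially many.

**Reading the state out of the tester.** We apply a random Clifford unitary before discarding qubits. The resulting observable $T$ has a small partial trace $\mathrm{tr}_X T^2$ over the copy being recognized. This is the property that the SWAP test lacks. It bounds the total variance of the Pauli coefficients of $T$, which are non-commuting observables on the helper copies. Using shadow tomography, we estimate each coefficient with an error proportional to its own root mean square.

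**Mixed states.** A mixed state has eigenvalues on many scales, so the tester must be run on a tensor power. Entropy fluctuations then make the variance bound exponentially too weak. We prove an operator chain rule that divides this loss among the tensor factors until it is a constant per factor. The result is a matrix with noticeable correlation with $\sqrt\rho$. Applying this to $\rho^{\otimes r}$ gives a small subspace that nearly contains $\sqrt\rho$, and a convex program finds $\rho$.

**Polynomial time.** For a pure state, we run the tester on hashed outcomes of an interference measurement. The helper samples are then classical, and boosting recovers the amplitudes. For a unitary $U$, we first learn its Choi state. A second use of the tester gives an operator weakly correlated with $U^{\otimes r}$, from which we extract $U$.

### 1.2 Related Work

The closest classical results are [CIKK16, OS17, Vad17, KL18]. In the quantum setting, [HH24, FGSY25, CL26] relate hardness of state learning to cryptographic primitives. Those results concern average-case learning over an efficiently samplable ensemble. Our learners work for every state in the class, and Theorems 1.2 and 1.4 do not require efficient preparation. Li and Parham [LP26] give a natural-proofs barrier for state preparation, for properties that receive a classical description of the state.

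We use the time-efficient shadow tomography of Li [Li26] and the block-encoding methods of [GSLW19] as black boxes. Several steps adapt known ideas:

- Lemma 3.4 follows the randomization of a purifying register in [CCC+25], and Lemma 4.1 is a decoupling calculation in the style of [HP07].
- Medians give variance-dependent accuracy in classical adaptive data analysis [FS17].
- Lemma 4.3 is in the spirit of chain rules for smooth entropies [VDTR13], and Lemma 4.5 uses the truncated multilinear singular value decomposition [DDV00].
- Lemma 5.1 combines standard pseudoentropy and boosting arguments [HILL99, TTV09, VZ12]. Synthesizing a state from estimates of measurement probabilities appears in [KT25].
- Theorem 5.4 draws on the duality of [AAS20] and the amplification of [BQSY24].

### 1.3 Discussion and Open Questions

**Interpreting the hypotheses.** Our results are reductions, and we do not claim a new unconditional learner. For general circuits, the distinguishers in Theorems 1.1 and 1.3, like those of [CLS24], are ruled out by sufficiently strong pseudorandom functions. The contrapositive says that worst-case hardness of tomography always yields a form of pseudorandomness. Every efficient test then fails to tell some low-rank marginal of a small circuit from the maximally mixed state.

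**Parameters.** Theorem 1.4 applies to the full $2^{n^{0.99}}$ copies allowed in [CLS24]. Theorem 1.1 needs $2^{n^{o(1)}}$ copies, because our reduction increases the number of qubits polynomially. We leave open whether this increase is necessary, and whether Theorem 1.3 extends to mixed states.

## 2 Preliminaries

Logarithms are base two. We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ for the operator, trace, and Hilbert–Schmidt norms. Trace distance is $d_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, fidelity is $\mathcal F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and $H$ denotes entropy. The map $\mathrm{tr}_g$ discards the last $g$ qubits. We abbreviate $|\psi\rangle\langle\psi|$ by $\psi$.

A uniformly random Clifford unitary maps a fixed non-identity Pauli to a uniformly random one, up to sign. The Clifford group is a 3-design [Web16] and can be efficiently indexed [KS14].

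### 2.1 Quantum Circuits

A circuit applies arbitrary two-qubit gates to $|0\cdots0\rangle$ and discards some qubits. Its size counts gates and qubits. We use three classes:

- $\mathcal M(n,s)$ is the set of $n$-qubit outputs of circuits of size at most $s$.
- $\mathcal P(n,s)$ is the set of pure states in $\mathcal M(n,s)$.
- $\mathcal R(n,s)$ is the set of reduced states, on any subset of qubits, of states in $\mathcal P(n,s)$.

Algorithms are uniform and are told the size parameters. Their time includes reading their input. A learner succeeds with probability at least $2/3$ unless stated otherwise, and outputs a circuit for its hypothesis, which need not belong to the class. Given $2^{O(n)}$ time, this is equivalent to outputting a density matrix.

### 2.2 Algorithmic Tools

A *block encoding* of an operator $O$ with normalization $z$ is a unitary circuit $V$ with $z\langle0|V|0\rangle=O$, where $|0\rangle$ is the state of its ancillas. The accepting POVM element of a circuit has a block encoding of comparable size with $z=1$.

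**Fact 2.1** ([Li26, Theorem 2]). *Suppose $M$ Hermitian observables are given by block encodings of size $S$ and normalization one. Their expectations in an unknown state can all be estimated to error $1/4$, with probability $0.99$, using $O(\log^5M)$ copies and time $\mathrm{poly}(M,S)$.*

Given parameters $t,N$, call an operator *accessible* if, for every $\xi>0$, one can construct a block encoding with normalization $2^{O(N)}$ and error $\xi$ in time $\mathrm{poly}(t,2^N,1/\xi)$. By [GSLW19], accessibility is preserved by any constant number of the following operations:

- sums, products, and uniform averages over efficiently indexed families;
- inversion of a positive operator with spectrum in $[1,2^{O(N)}]$;
- partial trace over a register $X$ of $O(N)$ qubits.

The last item uses $\mathrm{tr}_XO=\dim(X)\langle\Phi|O\otimes I|\Phi\rangle$, where $|\Phi\rangle$ is maximally entangled.

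An accessible Hermitian operator can also be measured in time $\mathrm{poly}(t,2^N,1/\xi)$, by Hamiltonian simulation and phase estimation. The outcome can be coupled to the ideal outcome so that they differ by at most $\xi$, except with probability $\xi$.

## 3 Distinguishing with Loss

**Definition 3.1.** A class $\mathcal C$ of $n$-qubit pure states is *$(m,t,\varepsilon)$-distinguishable with loss $g$* if some time-$t$ algorithm $D$ satisfies, for every $\psi\in\mathcal C$,
$$\Big|\Pr[D((\mathrm{tr}_g\psi)^{\otimes m})=1]-\mathop{\mathbb E}_{\phi\sim{\rm Haar}}\Pr[D((\mathrm{tr}_g\phi)^{\otimes m})=1]\Big|\ge\varepsilon.$$

The case $g=0$ is the notion used in [CLS24]. We put $g^*(n)=\lfloor n/2-n^{0.99}\rfloor$, and take $n$ sufficiently large whenever $g^*$ appears.

**Definition 3.2.** A $k$-qubit state $\sigma$ is *far* if $d_{\rm tr}(\sigma,I/2^k)\ge1/2$. A class is *$(m,t)$-testable* if some algorithm, using $m$ copies and time $t$, accepts every far state in the class with probability at least $2/3$, and accepts maximally mixed states with probability at most $1/3$.

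A state of rank at most $2^{k-1}$ is far. So is a state with weight at least $3/4$ on a subspace of dimension at most $2^k/4$.

**Lemma 3.3.** *If $m^2\le2^g$, then $\mathbb E_{\phi\sim{\rm Haar}}(\mathrm{tr}_g\phi)^{\otimes m}$ is within trace distance $m^2/2^g$ of maximally mixed. Consequently, if $\mathcal C$ is $(m,t,\varepsilon)$-distinguishable with loss $g$ and $2^g\ge2m^2/\varepsilon$, then $\{\mathrm{tr}_g\psi:\psi\in\mathcal C\}$ is $(O(m/\varepsilon^2),O(t/\varepsilon^2))$-testable, even with error probability $1/10$.*

*Proof.* Let $d=2^n$, $G=2^g$, and $(x)_m=x(x+1)\cdots(x+m-1)$. The formula for Haar moments gives
$$\mathbb E(\mathrm{tr}_g\phi)^{\otimes m}=\frac1{(d)_m}\sum_{\pi\in S_m}G^{\mathrm{cycles}(\pi)}P_\pi ,$$
where $P_\pi$ permutes the retained registers. Put $z=(G)_m/G^m-1$. The non-identity terms have total trace norm at most $z$. The identity term differs from maximally mixed by $1-d^m/(d)_m\le z$ in trace norm. The trace distance is therefore at most $z\le e^{m^2/2G}-1\le m^2/G$.

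For the second claim, the acceptance probability of $D$ on $\mathrm{tr}_g\psi$ differs by at least $\varepsilon/2$ from that on maximally mixed inputs. Estimate it to error $\varepsilon/10$ on the input and on self-prepared maximally mixed states. Accept if the estimates differ by more than $\varepsilon/4$. ∎

With loss $g^*$, a distinguisher can test reduced states on subsystems of every size.

**Lemma 3.4.** *For every $w,s$ there are $n$ and $s'=O(ns+n^2)$, with $w\le n=O(w^{100})$, such that the following holds. If $\mathcal P(n,s')$ is $(m,t,\varepsilon)$-distinguishable with loss $g^*(n)$, where $m,1/\varepsilon\le2^{n^{0.99}}$, then $\mathcal R(w,s)$ is $(O(nm/\varepsilon^2),\mathrm{poly}(n,t,1/\varepsilon))$-testable.*

*Proof.* Let $r=cw^{99}$ for a large integer constant $c$, and let $k=rw$. The function $n-g^*(n)$ takes every sufficiently large integer value, so choose $n$ with $n-g^*(n)=k$. Put $g=g^*(n)$. Then $n\le2k$, and
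$$k-g\le2n^{0.99}+2,\qquad n^{0.99}\le r/100.$$

Let $\sigma$ be a far reduced state of $\psi\in\mathcal P(w,s)$. Split the $k$ qubits of $\psi^{\otimes r}$ into $A$, which holds $\sigma^{\otimes r}$, and the rest $B$. Repeat the optimal test between $\sigma$ and maximally mixed $r$ times. Hoeffding's inequality gives a projector $\Pi$ on $A$ with
$$\mathrm{tr}(\Pi\sigma^{\otimes r})\ge1-2^{-r/8},\qquad \mathrm{rank}\,\Pi\le2^{-r/8}\dim A .$$
Let $\Psi$ be the normalized projection of $\psi^{\otimes r}$ by $\Pi$. It is within trace distance $2^{-r/16}$ of $\psi^{\otimes r}$.

Choose independent uniform Paulis $P_1,\dots,P_g$ on $B$. Let the channel $\Lambda$ apply the product of a uniformly random subset of them. It preserves the Paulis that commute with every $P_j$ and annihilates the others. Each non-identity Pauli on $B$ survives with probability $2^{-g}$, so
$$\mathbb E\,\|\Lambda(\Psi)-\Psi_A\otimes I/\dim B\|_2^2\le2^{-g}.$$
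This difference has rank at most $2^{k-r/8}$. By Cauchy–Schwarz, some choice of the Paulis satisfies
$$d_{\rm tr}\big(\Lambda(\psi^{\otimes r}),\ \sigma^{\otimes r}\otimes I/\dim B\big)\le2\cdot2^{-r/16}+\tfrac12\,2^{(k-g)/2-r/16}\le3\cdot2^{-5n^{0.99}}.$$

Implement $\Lambda$ with $g$ control qubits in the state $|+\rangle$. This shows that $\Lambda(\psi^{\otimes r})=\mathrm{tr}_g\psi'$ for some $\psi'\in\mathcal P(n,s')$.

Our tester appends a maximally mixed register $B$ to each group of $r$ input copies and runs the tester of Lemma 3.3. It does not need to know the Paulis. That tester uses $O(2^{3n^{0.99}})$ groups, so the approximation changes its acceptance probability by $o(1)$. A maximally mixed input remains exactly maximally mixed. ∎

## 4 Learning Mixed States from Testers

### 4.1 From a Tester to a Matrix

**Lemma 4.1.** *Let $X$ have $N=k+g$ qubits, and let $A$ consist of $m-1$ further such registers. Fix an $m$-copy, time-$t$ algorithm that accepts $I/2^k$ with probability at most $1/3$. There is an accessible Hermitian operator $T$ on $AX$ with*
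$$\|T\|\le1,\qquad \mathrm{tr}_XT^2\preceq2^{k-g}I_A,$$
*and with the following property. If the algorithm accepts $\mathrm{tr}_g(C\omega C^\dagger)$ with probability at least $2/3$ for every Clifford $C$, then $\mathrm{tr}(T\omega^{\otimes m})\ge1/(3m)$.*

*Proof.* Let $Y$ be the first $k$ qubits of $X$. For a fixed $C$, consider the following measurement on $AY$. Choose $j\in[m]$ uniformly. Apply $C$ and $\mathrm{tr}_g$ to $j-1$ registers of $A$, and use them as the first $j-1$ inputs of the algorithm. Use $Y$ as the $j$th input and maximally mixed states as the rest. Let $M_C$ be the accepting POVM element. With $C$ acting on $X$, define
$$\Delta_C=M_C-2^{-k}(\mathrm{tr}_YM_C)\otimes I_Y,\qquad T_C=C^\dagger(\Delta_C\otimes I)C,\qquad T=\mathbb E_CT_C.$$
Both terms of $\Delta_C$ lie between $0$ and $I$, so $\|T_C\|\le1$. The operator $T$ is accessible by Section 2.2.

Let $p_j$ be the acceptance probability when the first $j$ inputs are $\mathrm{tr}_g(C\omega C^\dagger)$ and the rest are maximally mixed. Then
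$$\mathrm{tr}(T_C\omega^{\otimes m})=\frac1m\sum_j(p_j-p_{j-1})\ge\frac1{3m}.$$

For the partial trace, expand $T_C=\sum_QT_{C,Q}\otimes Q$ over Paulis on $X$. The coefficients are Hermitian, and
$$\sum_QT_{C,Q}^2=2^{-N}\mathrm{tr}_XT_C^2\preceq I.$$
The identity coefficient is zero. Any other coefficient vanishes unless $CQC^\dagger$ is supported on $Y$, which has probability $(4^k-1)/(4^N-1)\le4^{-g}$. Hence for every unit vector $v$ on $A$, Cauchy–Schwarz gives
$$\langle v|\mathrm{tr}_XT^2|v\rangle=2^N\sum_Q\|\mathbb E_CT_{C,Q}v\|^2\le2^N4^{-g}\,\mathbb E_C\sum_Q\|T_{C,Q}v\|^2\le2^{k-g}.\qquad∎$$

For an operator $E$ on $AX$ and a state $a$ on $A$, write $E[a]=\mathrm{tr}_A(E(a\otimes I))$. The number of copies needed to learn this matrix is governed by $\mathrm{tr}_XE^2$.

**Lemma 4.2.** *Let $X$ have $\nu\le N$ qubits. Let $E$ be accessible and Hermitian, with $\|E\|\le1$ and $\mathrm{tr}_XE^2\preceq KI_A$. Then $\|E[a]\|_2^2\le K$ for every state $a$. For $\gamma>0$, one can find a Hermitian matrix within Hilbert–Schmidt distance $\gamma$ of $E[a]$, with probability $0.99$, using*
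$$(1+K/\gamma^2)\,\mathrm{poly}(\nu,\log(2+1/\gamma))$$
*copies of $a$ and time $\mathrm{poly}(t,2^N,1/\gamma)$.*

*Proof.* We may assume $K\le2^\nu$. Write $E=\sum_QE_Q\otimes Q$. Each $E_Q$ is accessible and has norm at most one. Put $e_Q=\mathrm{tr}(E_Qa)$ and $v_Q=\mathrm{tr}(E_Q^2a)$. Then $E[a]=\sum_Qe_QQ$, and
$$\|E[a]\|_2^2=2^\nu\sum_Qe_Q^2\le2^\nu\sum_Qv_Q\le K.$$

Set $J=\lceil64K/\gamma^2\rceil$ and $\xi=\min(\gamma,1)8^{-\nu}/4$. Let $Z_Q$ be the average outcome of measuring $E_Q$ on $J$ copies of $a$. Use precision $\xi$ and failure probability $1/(50J)$ for each measurement. By Chebyshev's inequality,
$$\Pr[|Z_Q-e_Q|\le R_Q]\ge0.9,\qquad R_Q:=4\sqrt{v_Q/J}+\xi .$$

For every $Q$ and every $\theta\in\xi\mathbb Z\cap[-2,2]$, the event $Z_Q\le\theta$ is the acceptance event of a circuit on $a^{\otimes J}$. Estimate all these probabilities by Fact 2.1. There are $O(4^\nu/\xi)$ of them, which gives the claimed costs.

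Let $\hat e_Q$ be the least threshold whose estimate is at least $1/2$. The largest threshold qualifies, so $\hat e_Q$ exists. No threshold below $e_Q-R_Q$ qualifies, and every threshold at least $e_Q+R_Q$ does. Thus $|\hat e_Q-e_Q|\le R_Q+\xi$, and
$$\Big\|\sum_Q\hat e_QQ-E[a]\Big\|_2^2\le2^\nu\sum_Q\Big(\frac{32v_Q}J+8\xi^2\Big)\le\frac{32K}J+8^{\nu+1}\xi^2\le\gamma^2.\qquad∎$$

### 4.2 An Operator Chain Rule

Let $0\preceq P\preceq I$ act on $AX_1\cdots X_b$. For integers $u,u'\ge0$, define
$$Q_i=\mathrm{tr}_{X_{i+1}\cdots X_b}P,\qquad F_i(u)=Q_i(Q_i+2^uI)^{-1},$$
$$E_i(u,u')=(I-F_{i-1}(u'))\,F_i(u)\,(I-F_{i-1}(u')).$$
Operators are extended by the identity where needed.

**Lemma 4.3.** *We have $0\preceq E_i(u,u')\preceq I$ and $\mathrm{tr}_{X_i}E_i(u,u')\preceq2^{u'-u-2}I$. For every state $\omega$ and all $u_0,\dots,u_b$ with $u_b=0$,*
$$\mathrm{tr}(P\omega)\le2(b+1)\Big(2^{-u_0}\|Q_0\|+\sum_{i=1}^b\mathrm{tr}\big(E_i(u_i,u_{i-1})\,\omega\big)\Big).$$

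*Proof.* The first bound follows from $0\preceq F_i(u)\preceq I$. Since $F_i(u)\preceq2^{-u}Q_i$, and $F_{i-1}$ does not act on $X_i$,
$$\mathrm{tr}_{X_i}E_i(u,u')\preceq2^{2u'-u}\,Q_{i-1}(Q_{i-1}+2^{u'}I)^{-2}\preceq2^{u'-u-2}I.$$
The last step uses $x/(x+y)^2\le1/(4y)$.

Abbreviate $F_i=F_i(u_i)$, $E_i=E_i(u_i,u_{i-1})$, and $\langle O\rangle=\mathrm{tr}(O\omega)$. Apply the triangle inequality for the seminorm $O\mapsto\|O\sqrt\omega\|_2$ to
$$\sqrt{F_i}=\sqrt{F_i}\,(I-F_{i-1})+\sqrt{F_i}\,F_{i-1}.$$
As $F_{i-1}F_iF_{i-1}\preceq F_{i-1}$, this gives $\langle F_i\rangle^{1/2}\le\langle E_i\rangle^{1/2}+\langle F_{i-1}\rangle^{1/2}$. Summing over $i$ and applying Cauchy–Schwarz yields
$$\langle F_b\rangle\le(b+1)\Big(\langle F_0\rangle+\sum_i\langle E_i\rangle\Big).$$
Finally, $F_b\succeq P/2$ and $F_0\preceq2^{-u_0}Q_0$. ∎

We choose the thresholds $u_i$ according to the eigenvalues of the unknown state. Each $E_i$ depends on only two thresholds, so the learner can try all possibilities.

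**Lemma 4.4.** *Let $\tau$ be an unknown state on $\nu\ge5$ qubits with $H(\tau)\le\nu-4$. For an integer $\lambda\ge1$, put $b=2\nu^2(\lambda+3)$ and $N=b\nu$. Suppose we have an $(m,t)$-tester, with $m\le2^\lambda$, for all states $\mathrm{tr}_g(C\tau^{\otimes b}C^\dagger)$ with $C$ Clifford and $g<N/2$.*

*Using $\mathrm{poly}(m,N)$ copies and time $\mathrm{poly}(t,2^N)$, one can list $\mathrm{poly}(N)$ Hermitian matrices of unit Hilbert–Schmidt norm. With probability $0.99$, some listed matrix $Y$ satisfies $\mathrm{tr}(Y\sqrt\tau)=\Omega(m^{-2}b^{-4})$.*

*Proof.* Fix a full eigenbasis $\{e\}$ of $\tau$, with eigenvalues $p_e$. Define
$$\ell(e)=\min(\nu,\lfloor\log(1/p_e)\rfloor),\qquad \bar\ell=\sum_ep_e\ell(e),\qquad h=\lceil\bar\ell\rceil\le\nu-4.$$
Then $p_e\le2^{-\ell(e)}\le2p_e+2^{-\nu}$, so $\sum_e2^{-\ell(e)}\le3$.

Put $\delta=1/(3m)$. Regard $\tau^{\otimes b}$ as a mixture of independent eigenvectors $e_1,\dots,e_b$. By Hoeffding's inequality, each of the events
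$$\sum_i\ell(e_i)>b(h+1),\qquad\sum_i\ell(e_i)<b(h-2)\tag{1}$$
has probability at most $e^{-2b/\nu^2}\le\delta^2/4$.

*The tester applies.* Set $g=b(\nu-h-4)/2$ and $k=N-g$, so that $k-g=b(h+4)$. At most $3^b2^{b(h+1)}\le2^{b(h+3)}$ tuples avoid the first event in (1). Discarding $g$ qubits increases rank by a factor of at most $2^g$. Hence every $\mathrm{tr}_g(C\tau^{\otimes b}C^\dagger)$ has weight at least $3/4$ on a subspace of dimension at most $2^{k-b}$, and is far.

Take $T$ from Lemma 4.1, and put $P=T^2$ and $a=\tau^{\otimes b(m-1)}$. Then
$$\mathrm{tr}\big(P(a\otimes\tau^{\otimes b})\big)\ge\delta^2,\qquad\|Q_0\|\le2^{b(h+4)}.$$

*Passing to one factor.* Write $E_{i,u,\ell}=E_i(u,u+\ell+7)$. By Lemma 4.3,
$$\mathrm{tr}_{X_i}E_{i,u,\ell}^2\preceq\mathrm{tr}_{X_i}E_{i,u,\ell}\preceq2^{\ell+5}I.\tag{2}$$
Fix a tuple avoiding the second event in (1). Apply Lemma 4.3 to $a\otimes e_1\otimes\cdots\otimes e_b$, with $u_b=0$ and $u_{i-1}=u_i+\ell(e_i)+7$. Here $u_0\ge b(h+5)$, so $2^{-u_0}\|Q_0\|\le2^{-b}$.

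All terms in that bound are nonnegative. We may therefore replace the term with index $u_i$ by the sum over all $0\le u\le b(\nu+7)$. Now average over tuples. With $\tau_\ell=\sum_{e:\ell(e)=\ell}p_e|e\rangle\langle e|$, we get
$$\delta^2\le\frac{\delta^2}4+2(b+1)\Big(2^{-b}+\sum_{i,u,\ell}\mathrm{tr}\big[E_{i,u,\ell}\,(a\otimes\tau^{\otimes(i-1)}\otimes\tau_\ell)\big]\Big).$$
We have $2(b+1)2^{-b}\le\delta^2/4$, and the sum has $O(b^3)$ terms. So some term is at least an explicit $\beta=\Theta(\delta^2/b^4)$.

For that term, put $B=E_{i,u,\ell}[a\otimes\tau^{\otimes(i-1)}]\succeq0$. Since $\sqrt\tau\succeq2^{\ell/2}\tau_\ell$,
$$\mathrm{tr}(B\sqrt\tau)\ge2^{\ell/2}\beta .$$

*Reading out.* The operator $E_{i,u,\ell}$ is accessible, since it comes from $T$ by a constant number of the operations in Section 2.2. By (2), Lemma 4.2 applies with $K=2^{\ell+5}$ and $\gamma=2^{\ell/2}\beta/2$. Here $K/\gamma^2=O(\beta^{-2})$, so it uses $\mathrm{poly}(m,N)$ copies of $\tau$. Its output $\hat B$ satisfies
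$$\|\hat B\|_2\le7\cdot2^{\ell/2},\qquad \mathrm{tr}(\hat B\sqrt\tau)\ge2^{\ell/2}\beta/2.$$
Thus $Y=\hat B/\|\hat B\|_2$ has correlation at least $\beta/14$ with $\sqrt\tau$. The algorithm runs this procedure for every choice of $(h,i,u,\ell)$ and lists the normalized nonzero results. ∎

### 4.3 From Weak Correlation to Trace Distance

**Lemma 4.5.** *Given a unit vector $Y\in(\mathbb C^D)^{\otimes r}$ and $\beta\in(0,1]$, one can compute, in time $\mathrm{poly}(D^r,1/\beta)$, a subspace $V\subseteq\mathbb C^D$ of dimension at most $4r^3/\beta^2$ with the following property. Every unit vector $v$ with $|\langle Y,v^{\otimes r}\rangle|\ge\beta$ satisfies $\mathrm{dist}(v,V)^2\le2\ln(2/\beta)/r$.*

*Proof.* Let $\Pi_i$ project onto the eigenvalues at least $(\beta/2r)^2$ of the $i$th reduced state of $Y$. Its rank is at most $4r^2/\beta^2$. Let $V$ be the sum of the ranges of the $\Pi_i$.

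Contracting the $i$th factor of $Y$ with $(I-\Pi_i)v$ leaves a vector of norm at most $\beta/2r$. Replacing the factors of $v^{\otimes r}$ by $\Pi_iv$ one at a time therefore gives
$$\prod_i\|\Pi_iv\|\ge\Big|\Big\langle Y,\bigotimes_i\Pi_iv\Big\rangle\Big|\ge\beta/2.$$
So some $i$ has $\|\Pi_iv\|^2\ge(\beta/2)^{2/r}\ge1-2\ln(2/\beta)/r$. ∎

**Lemma 4.6.** *Let $\rho$ be an unknown $d$-dimensional state. Suppose we are given a $\kappa$-dimensional space $V$ of matrices within Hilbert–Schmidt distance $\xi\le1/20$ of $\sqrt\rho$. Then $\rho$ can be learned to trace distance $O(\sqrt{\xi\log(d/\xi)})$, with probability $0.99$, using $\mathrm{poly}(\kappa,1/\xi)$ copies and time $\mathrm{poly}(d,1/\xi)$.*

*Proof.* Use natural logarithms in this proof. Let $B_1,\dots,B_\kappa$ be an orthonormal basis of $V$. The map $\Gamma(M)=\sum_{ij}M_{ij}B_iB_j^\dagger$ is positive and trace preserving. For a $\kappa\times\kappa$ density matrix $M$, put
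$$\sigma(M)=(1-2\xi)\Gamma(M)+\xi\,\Gamma(I/\kappa)+\xi I/d,\qquad f(M)=\mathrm{tr}(\rho\ln\sigma(M)).$$
The function $f$ is concave, because the logarithm is operator concave.

Let $B=\sum_ic_iB_i$ be the normalized projection of $\sqrt\rho$ onto $V$. Then $\|BB^\dagger-\rho\|_1\le2\|B-\sqrt\rho\|_2\le3\xi$. So $\sigma^*=\sigma(cc^\dagger)$ satisfies $\|\sigma^*-\rho\|_1\le7\xi$. Fannes' inequality and $\|\ln\sigma^*\|\le\ln(d/\xi)$ give
$$D(\rho\|\sigma^*)=H(\sigma^*)-H(\rho)+\mathrm{tr}\big((\sigma^*-\rho)\ln\sigma^*\big)=O(\xi\ln(d/\xi)).$$
Since $D(\rho\|\sigma(M))=-H(\rho)-f(M)$, Pinsker's inequality shows that it suffices to maximize $f$ to additive error $O(\xi)$.

For Hermitian $Z$ with $\|Z\|\le1$, we have $\pm\Gamma(Z)\preceq\Gamma(I)\preceq(\kappa/\xi)\sigma(M)$. The derivative of $\ln$ at $\sigma(M)$ is a positive map that sends $\sigma(M)$ to $I$. Hence the derivative of $f$ in direction $Z$ is $\mathrm{tr}(\rho O_Z)$, for an explicit observable with $\|O_Z\|\le\kappa/\xi$.

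The gradient thus has norm at most $\kappa/\xi$. Measuring these observables on $\mathrm{poly}(\kappa,1/\xi)$ fresh copies estimates it to Euclidean error $\xi$. The domain has diameter at most $\sqrt2$. After $O(\kappa^2/\xi^4)$ steps of projected gradient ascent, the average iterate is within $O(\xi)$ of optimal. ∎

### 4.4 The Equivalence

For a class $\mathcal C$, define $\mathcal C^{(N)}$ as follows. Take an $N$-qubit product of copies of one $\rho\in\mathcal C$ and qubits $|0\rangle$, apply a Clifford unitary, and discard fewer than half the qubits.

**Theorem 4.7** (Formal statement of Theorem 1.2). *For all integers $n,\lambda\ge1$ and $\eta\in(0,1/2)$, there is $N=\mathrm{poly}(n,\lambda,1/\eta)$ such that the following holds for every class $\mathcal C$ of $n$-qubit states. If $\mathcal C^{(N)}$ is $(m,t)$-testable with $m\le2^\lambda$, then $\mathcal C$ can be learned to trace distance $\eta$ with $\mathrm{poly}(m,N)$ copies and time $\mathrm{poly}(t,2^N)$. All the polynomials are universal.*

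*Proof.* Append four qubits $|0\rangle$ to the unknown state, and call the result $\rho$. Choose $\xi=\Theta(\eta^2/(n+\log(1/\eta)))$ small enough that Lemma 4.6 gives error $\eta$.

Apply Lemma 4.4 to $\tau=\rho^{\otimes r}$, with $\nu=r(n+4)$ and with $b,N$ as defined there. Its correlation bound $\beta$ satisfies $\ln(2/\beta)=O(\lambda+\log(rn))$. So some $r=\mathrm{poly}(n,\lambda,1/\eta)$ has $2\ln(2/\beta)/r\le\xi^2$.

In Hilbert–Schmidt space, $\sqrt\rho$ is a unit vector and $\sqrt\tau=(\sqrt\rho)^{\otimes r}$. Apply Lemma 4.5 to every listed matrix, and let $V$ be the sum of the resulting spaces. It has dimension $\mathrm{poly}(m,N)$ and, with probability $0.99$, is within $\xi$ of $\sqrt\rho$. Apply Lemma 4.6 and discard the four extra qubits. ∎

Fix one of the three *budgets* $n^{O(1)}$, $2^{(\log n)^{O(1)}}$, or $2^{n^{o(1)}}$. Call a task *feasible* if there is a constant $c$ such that, for every constant $j$, it can be solved for $s=n^j$ in time $O(2^{n^c})$ with a number of copies within the budget.

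**Corollary 4.8** (Formal statement of Theorem 1.1). *Feasibility of the following tasks is equivalent.*

1. *Distinguishing $\mathcal P(n,s)$ with loss $g^*(n)$ and advantage $\varepsilon$, for some $1/\varepsilon$ within the budget.*
2. *Learning $\mathcal R(n,s)$ to fidelity $\varphi$ with probability $\varphi$, for some $1/\varphi$ within the budget.*
3. *Learning $\mathcal R(n,s)$ to trace distance $1/n$.*

*Moreover, testing $\mathcal M(n,s)$ is feasible if and only if learning $\mathcal M(n,s)$ to trace distance $1/n$ is feasible.*

*Proof.* (1 ⇒ 3). Pad the unknown state to $n$ qubits and use Theorem 4.7 with $\lambda=n$ and $\eta=1/n$. The states to be tested lie in $\mathcal R(w,n^{O(j)})$, where $w$ is a polynomial in $n$ that does not depend on $j$. Lemma 3.4 supplies a tester. Each budget is closed under products and under replacing $n$ by a polynomial. So the tester's copy count is within the budget, and is at most $2^\lambda$ for large $n$. The number of qubits given to the distinguisher per copy does not depend on $j$, so neither does the final exponent $c$.

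(3 ⇒ 2) is immediate.

(2 ⇒ 1). Put $g=g^*(n)$. Run the learner to obtain $\hat\sigma$. Let $\Pi$ project onto its eigenvalues at least $\theta=\varphi2^{-g}/4$, and measure $\Pi$ on a fresh copy.

If the input $\sigma$ has rank at most $2^g$, then $\mathrm{tr}\sqrt\sigma\le2^{g/2}$. Splitting $\sqrt{\hat\sigma}$ along $\Pi$ gives
$$\|\sqrt{\hat\sigma}\sqrt\sigma\|_1\le\sqrt{\mathrm{tr}(\Pi\sigma)}+\sqrt{\theta2^g}.$$
Thus $\mathrm{tr}(\Pi\sigma)\ge\varphi/4$ whenever the learner succeeds, and the test accepts with probability at least $\varphi^2/4$.

On a maximally mixed input, it accepts with probability at most $2^{g-n}/\theta\le4\cdot2^{-2n^{0.99}}/\varphi$. By Lemma 3.3, a Haar input changes this by $2^{-\Omega(n)}$. The advantage is at least $\varphi^2/8$ for large $n$.

For the last assertion, Theorem 4.7 with the same parameters gives one direction. For the other, learn the state and compute its distance from $I/2^n$, which itself has a circuit of size $O(n)$. ∎

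## 5 Learning in Polynomial Time

Throughout this section we assume the following.

> **(H)** For all sufficiently large $n$ and all $s$, the class $\mathcal P(n,s)$ is $(\mathrm{poly}(s),\mathrm{poly}(s),1/\mathrm{poly}(s))$-distinguishable with loss $g^*(n)$.

Every output of a size-$s$ circuit is a reduced state of a pure state on $s$ qubits. By Lemma 3.4 with $w=s$, hypothesis (H) makes $\mathcal M(n,s)$ testable in time $\mathrm{poly}(s)$. This is the only consequence of (H) that we use.

### 5.1 Learning Measurement Probabilities

For functions on a finite set, unmarked expectations, inner products, and norms refer to the uniform distribution.

**Lemma 5.1.** *Assume (H). Let $\mu$ be a distribution on $\{0,1\}^p$ sampled by a quantum circuit of size $s$. Suppose its density $w=2^p\mu$ satisfies $\mathbb Ew^3\le c_0$ for a constant $c_0$. From samples, in time $\mathrm{poly}(s,1/\zeta)$ and with probability $0.99$, one can find a classical description of a function $h:\{0,1\}^p\to[0,W]$ with*
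$$\|h-w\|_2\le\zeta,\qquad W=\mathrm{poly}(1/\zeta).$$
*Given this description, a quantum algorithm evaluates $h$ to error $\xi$, except with probability $\xi$, in time $\mathrm{poly}(s,1/\zeta,1/\xi)$.*

*Proof.* Let $\chi$ be a small constant multiple of $\zeta^8$, and let $r=\lceil(cs/\chi)^3\rceil$ for a large constant $c$. For $\ell\le pr$ and $R\in\mathbb F_2^{\ell\times pr}$, let $\mu_R$ be the law of $R$ applied to $r$ independent samples. As a diagonal state, it has circuit size $\mathrm{poly}(s,r)$. Let $m=\mathrm{poly}(s,r)$ be the tester's copy count at this size. Put
$$\gamma=\frac1{150mr},\qquad W_0=c_0/\gamma,\qquad L=\log(W_0/\gamma)=O(\log(sr)).$$

*Detecting excess entropy.* Let $h$ take values in $[\gamma,W_0]$, and let $\pi$ be the distribution proportional to $h$. Suppose $H(\pi)\ge H(\mu)+\chi$, and take $\ell=\lceil r(H(\mu)+\chi/2)\rceil\le pr$.

Under $\mu$, the variable $\log(1/\mu(y))$ exceeds $p+x$ with probability at most $2^{-x}$, so its variance is $O(p^2)$. By Chebyshev's inequality, $\mu^{\otimes r}$ has weight at least $3/4$ on a set of size at most $2^{r(H(\mu)+\chi/4)}\le2^\ell/4$. Hence every $\mu_R$ is far.

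The variable $\log(1/\pi(y))$ lies in an interval of length $L$. By Hoeffding's inequality, $\pi^{\otimes r}$ is $e^{-\Omega(\chi^2r/L^2)}$-close to having min-entropy $r(H(\mu)+3\chi/4)-1$. By the leftover hash lemma [HILL99], the average distance of $\pi_R$ from uniform is at most $1/(6m)$. On average over $R$, the tester therefore accepts $\mu_R$ with probability at least $1/6$ more than $\pi_R$.

Choose $R$ and one of the $mr$ sample positions uniformly. Fix samples from $\mu$ in the earlier positions and samples from $\pi$ in the later ones. Let $f(y)$ be the acceptance probability with $y$ in the chosen position. Call $f$ a *hybrid test*, and note that it has a classical description. Telescoping shows that $\mathbb E_\mu f-\mathbb E_\pi f$ has mean at least $1/(6mr)=25\gamma$. It therefore exceeds $12\gamma$ with probability at least $13\gamma$.

*The algorithm.* Start with $h=1$. In each round, list the functions $1$, $-1$, and $-(\log h)/L$, together with $O(\gamma^{-1}\log(1/\gamma))$ hybrid tests for every $\ell\le pr$. For each listed $f$, estimate $\langle f,w-h\rangle=\mathbb E_\mu f-\mathbb E[fh]$ to error $\gamma$. If some estimate is at least $5\gamma$, replace $h$ by $h+\gamma f$, clipped to $[\gamma,W_0]$. Otherwise stop.

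Let $\bar w$ be $w$ clipped to the same interval. Then $\|w-\bar w\|_1\le\gamma+\mathbb Ew^2/W_0\le2\gamma$. Every update has $|f|\le1$ and $\langle f,\bar w-h\rangle\ge2\gamma$, so it decreases $\|\bar w-h\|_2^2$ by at least $3\gamma^2$. Hence there are $O(\gamma^{-2})$ rounds, and the total failure probability can be kept below $0.01$.

*Correctness.* When the algorithm stops, $\langle f,w-h\rangle\le6\gamma$ for every listed $f$. In particular $|\mathbb Eh-1|\le6\gamma$, so $\mathbb E_\mu f-\mathbb E_\pi f\le12\gamma$ for every listed $f$. The hybrid tests then force $H(\pi)<H(\mu)+\chi$. The logarithmic test gives
$$D(\mu\|\pi)=H(\pi)-H(\mu)+\mathbb E_\pi\log h-\mathbb E_\mu\log h\le\chi+12\gamma L=O(\chi).$$
By Pinsker's inequality, $\|w-h\|_1=O(\sqrt\chi)$. Output $\min(h,W)$ with $W=\chi^{-1/4}$. Its error satisfies
$$\|w-\min(h,W)\|_2^2\le2W\|w-h\|_1+2c_0/W=O(\chi^{1/4})\le\zeta^2.$$

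*Evaluation.* To evaluate $h(y)$, replay the updates, estimating each hybrid test by repetition. Clipping is 1-Lipschitz, and so is $x\mapsto x-\gamma(\log x)/L$ on $[\gamma,W_0]$. Errors therefore add across rounds without being amplified. This also lets us sample from $\pi$ by rejection, to any inverse-polynomial error. ∎

### 5.2 Learning Pure States

**Theorem 5.2** (First part of Theorem 1.3). *Assume (H). Given copies of $\psi\in\mathcal P(n,s)$, one can find, in time $\mathrm{poly}(s,1/\eta)$ and with probability $0.9$, a unitary circuit $G$ such that $\|G|0\rangle-e^{i\theta}|\psi\rangle|0\rangle\|\le\eta$ for some $\theta$.*

*Proof.* Choose a random Clifford $C$. Put $|\phi\rangle=C|\psi\rangle$ and $\alpha(x)=2^{n/2}\langle x|\phi\rangle$, so that $\mathbb E|\alpha|^2=1$. By the 3-design property and Markov's inequality, $\mathbb E|\alpha|^6\le600$ with probability $0.99$. Assume this holds. Cauchy–Schwarz then gives $\mathbb E|\alpha|^4\le25$.

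Measure a copy as follows. Choose $z\in\{0,1\}^n$ and $c\in\{0,1\}$ uniformly, and prepare
$$\big(|0\rangle|\phi\rangle+i^c|1\rangle X^z|\phi\rangle\big)/\sqrt2 .$$
Apply a Hadamard gate to the first qubit and measure everything, obtaining $(e,x)$. Record $(x,x',j)=(x,x\oplus z,c+2e)$. The density of this record is
$$w(x,x',j)=\tfrac12|\alpha(x)+i^j\alpha(x')|^2 .$$
It satisfies $\mathbb Ew^3\le4800$, and
$$\alpha(x)\overline{\alpha(x')}=\tfrac12\sum_{j=0}^3i^jw(x,x',j).$$

Apply Lemma 5.1 with $\zeta$ a small multiple of $\eta$, and put $q(x,x')=\frac12\sum_ji^jh(x,x',j)$. Then $|q|\le2W$ and $\mathbb E|q(x,x')-\alpha(x)\overline{\alpha(x')}|^2\le4\zeta^2$.

By the Paley–Zygmund inequality, a uniform $x'$ has $|\alpha(x')|^2\ge1/2$ with probability at least $1/100$. Combining this with Markov's inequality, with probability at least $1/200$ we have both this bound and
$$\Big\|2^{-n/2}\sum_xq(x,x')|x\rangle-\overline{\alpha(x')}\,|\phi\rangle\Big\|\le\sqrt{800}\,\zeta.\tag{3}$$

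For such an $x'$, prepare the uniform superposition over $x$. Coherently compute an estimate $\tilde q$ of $q(x,x')$, with $|\tilde q|\le2W$ and with mean within $\zeta$ of $q(x,x')$. Rotate a flag qubit so that its $|0\rangle$ amplitude is $\tilde q/2W$, and uncompute the estimate. The component with all ancillas zero is
$$\frac{2^{-n/2}}{2W}\sum_x\mathbb E[\tilde q\mid x]\,|x\rangle.$$
By (3), it has norm $\Omega(1/W)$, and its normalization is $O(\zeta)$-close to $|\phi\rangle$ up to phase. Fixed-point amplitude amplification [GSLW19] prepares that normalized vector, with ancillas zero, to error $\zeta$ using $O(W\log(1/\zeta))$ calls. Following it by $C^\dagger$ gives $G$.

Try a sufficiently large constant number of values $x'$. Estimate the fidelity of each $G|0\rangle$ with $|\psi\rangle|0\rangle$ to error $\zeta^2$ by SWAP tests, and keep the best. ∎

**Remark 5.3.** This proof needs the distinguisher only on states made from parallel copies of $\psi$ by a constant number of Clifford circuits and layers of three-qubit gates. So it also applies to any circuit class closed under parallel repetition and under appending $\mathsf{QAC}^0_f$ circuits, with (H) assumed only for that class.

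### 5.3 Learning Unitaries

Let $|\Phi\rangle$ be maximally entangled on $n+n$ qubits, and let $|u\rangle=(U\otimes I)|\Phi\rangle$ be the Choi state of $U$. The *entanglement fidelity* of a channel $\mathcal N$ with $U$ is $\langle u|(\mathcal N\otimes\mathrm{id})(\Phi)|u\rangle$. A circuit preparing $|u\rangle$ does not by itself give a way to apply $U$, so we use the tester again.

**Theorem 5.4** (Second part of Theorem 1.3). *Assume (H). Let $U$ be implemented by a size-$s$ circuit that returns its ancillas to zero. From copies of $|u\rangle$, one can find, in time $\mathrm{poly}(s,1/\eta)$, a circuit whose channel has entanglement fidelity at least $1-\eta$ with $U$.*

*Proof.* First suppose we have a circuit $G$ with $G|0\rangle=|u\rangle|0\rangle$ exactly. Any global phase is absorbed into $U$. Let $\zeta$ be a small multiple of $\eta$.

*A weak implementation of $U^{\otimes r}$.* Prepare $(|0\rangle|\Phi\rangle^{\otimes r}+|1\rangle|u\rangle^{\otimes r})/\sqrt2$ and discard the second half of each pair. This leaves
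$$\sigma=2^{-nr-1}\big(I+|1\rangle\langle0|\otimes U^{\otimes r}+|0\rangle\langle1|\otimes(U^\dagger)^{\otimes r}\big).$$
This state has circuit size $O(rs)$. Its rank is half its dimension, so it is far. Let $m=\mathrm{poly}(rs)$ be the tester's copy count and put $\delta=1/(3m)$. Choose $r=\mathrm{poly}(s,1/\zeta)$ so that $\delta^{2/r}\ge1-\zeta^2$.

Place an input in a random position of the tester. Put copies of $\sigma$, prepared using $G$, before it, and maximally mixed states after it. As in Lemma 4.1, the accepting POVM element $M$ satisfies $\mathrm{tr}(M(\sigma-2^{-nr-1}I))\ge\delta$. Thus $O=\langle1|M|0\rangle$ has a polynomial-size block encoding with normalization one, and
$$2^{-nr}\,\mathrm{Re}\,\mathrm{tr}(O^\dagger U^{\otimes r})\ge\delta.$$

*Isolating one factor.* Put $v_0=(O\otimes I)|\Phi\rangle^{\otimes r}$ and $v_i=(\langle u|^{\otimes i}\otimes I)v_0$. These norms decrease from $\|v_0\|\le1$ to $\|v_r\|\ge\delta$. So some $i$ has $\|v_i\|^2\ge(1-\zeta^2)\|v_{i-1}\|^2$. With $c=\|v_i\|\ge\delta$, it follows that
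$$\|v_{i-1}-|u\rangle\otimes v_i\|\le2\zeta c.\tag{4}$$

Define a linear map $Z$ as follows. Place its input in the $i$th register, and halves of fresh states $|\Phi\rangle$ in the others. Apply $O$, then project the first $i-1$ pairs onto $|u\rangle$ using $G^\dagger$. This map has a polynomial-size block encoding with normalization one, and $(Z\otimes I)|\Phi\rangle=v_{i-1}$.

Write $\|\cdot\|_F=2^{-n/2}\|\cdot\|_2$, and let $J$ be the isometry $|x\rangle\mapsto U|x\rangle\otimes v_i/c$. Then (4) says that $\|Z-cJ\|_F\le2\zeta c$.

*Removing the postselection.* Let $Z=J'|Z|$ be a polar decomposition with $J'$ an isometry. Since $\mathrm{Re}\,\mathrm{tr}(J^\dagger Z)\le\mathrm{tr}|Z|$, we also have $\|Z-cJ'\|_F\le2\zeta c$. Hence $\|J-J'\|_F\le4\zeta$, and at most a $16\zeta^2$ fraction of the singular values of $Z$ lie below $c/2$.

There is an odd polynomial $p$ of degree $O(\delta^{-1}\log(1/\zeta))$ with $|p|\le1$ on $[-1,1]$ and $p\ge1-\zeta$ on $[\delta/2,1]$. Singular value transformation [GSLW19] block-encodes $\tilde Z=J'p(|Z|)$, with normalization one, using that many calls. It satisfies
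$$\|\tilde Z-J\|_F\le\sqrt{\zeta^2+64\zeta^2}+4\zeta\le13\zeta.$$
Run this circuit and discard everything except the $i$th register. The resulting channel has entanglement fidelity at least $(1-13\zeta)^2$ with $U$.

*Using the learned circuit.* The construction calls $G$, its inverse, and their controlled versions at most $q=\mathrm{poly}(s,1/\zeta)$ times, regardless of the size of $G$. Obtain $G$ from Theorem 5.2 with error $\zeta/q$. It is within $O(\zeta/q)$ in operator norm of an exact preparation unitary, so the fidelity changes by $O(\zeta)$. Finally, build the channel for every $i$ and select the best by SWAP tests against $|u\rangle$. ∎

## 6 Learning from Smaller Losses

**Theorem 6.1** (Upper bound of Theorem 1.4). *Let $\mathcal C$ be a class of $n$-qubit pure states closed under Clifford unitaries. If it is $(m,t,\varepsilon)$-distinguishable with loss $g<n/2$, then it can be learned to fidelity $\Omega(\varepsilon^2/m)$ with $2^{n-2g}\,\mathrm{poly}(n,m/\varepsilon)$ copies and time $\mathrm{poly}(t,2^n,1/\varepsilon)$.*

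*Proof.* A pure state in dimension $D$ can be learned to fidelity $1/2$, with probability $0.99$, using $\tilde O(D)$ copies and time $\mathrm{poly}(D)$ [GKKT20]. If $2^g<2m^2/\varepsilon$, this already meets the claimed bounds.

Otherwise, Lemma 3.3 gives a tester with $m'=O(m/\varepsilon^2)$ copies. Every $\mathrm{tr}_g(C\psi C^\dagger)$ is far, since its rank is at most $2^g$. Put $\delta=1/(3m')$ and $K=2^{n-2g}$. By Lemma 4.1, the matrix $B=T[\psi^{\otimes(m'-1)}]$ satisfies
$$\langle\psi|B|\psi\rangle\ge\delta,\qquad\|B\|\le1,\qquad\|B\|_2^2\le K.$$

Use Lemma 4.2 to find $\hat B$ within $\delta/4$ of $B$. Let $\Pi$ project onto its eigenvalues at least $\delta/2$. Then $\mathrm{rank}\,\Pi\le16K/\delta^2$. Also
$$3\delta/4\le\langle\psi|\hat B|\psi\rangle\le\delta/2+2\langle\psi|\Pi|\psi\rangle,$$
so $\langle\psi|\Pi|\psi\rangle\ge\delta/8$.

Measure $\Pi$ on $\tilde O(K/\delta^3)$ fresh copies, and run tomography inside its range on the accepted copies. A state in that range with fidelity $1/2$ to the normalized projection has fidelity at least $\delta/16$ with $\psi$. ∎

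The matching example uses Bell sampling, as in the distinguisher of [GIKL24]. Its states need not have small circuits.

**Proposition 6.2** (Lower bound of Theorem 1.4). *For large $n$ and $3\log n\le g<n/2$, some Clifford-invariant class is $(O(n),\mathrm{poly}(n),1/2)$-distinguishable with loss $g$, but requires at least $\varphi\,2^{n-2g}/3-1$ copies to learn to fidelity $\varphi$.*

*Proof.* Take all states $C(|0\rangle^{\otimes(2g+1)}|\phi\rangle)$, with $C$ Clifford and $|\phi\rangle$ arbitrary. Each is stabilized by a group of $2^{2g+1}$ signed Paulis. Up to phase there are only $4^g$ Paulis on the lost qubits. So some non-identity stabilizer $P$ is supported on the $k=n-g$ retained qubits.

A Bell measurement on two copies of the reduced state determines the eigenvalue of $P\otimes P$, which is always $+1$. Its outcomes therefore lie in an affine hyperplane of $\mathbb F_2^{2k}$. On maximally mixed inputs the outcomes are uniform, and $2k+10$ of them lie in a common affine hyperplane with probability at most $2^{-9}$. By Lemma 3.3, a Haar input changes this probability by $O(n^2/2^g)=o(1)$. This gives the distinguisher.

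A learner for the class also learns a Haar random $|\phi\rangle$ in dimension $D=2^{n-2g-1}$. With $M$ copies, its expected fidelity is at most $(M+1)/(M+D)$ [BM99]. This must be at least $2\varphi/3$, which gives the bound. ∎

## References

[AAS20] S. Aaronson, Y. Atia, L. Susskind. On the hardness of detecting macroscopic superpositions. arXiv:2009.07450.

[BM99] D. Bruß, C. Macchiavello. Optimal state estimation for d-dimensional quantum systems. *Phys. Lett. A*, 1999.

[BQSY24] J. Bostanci, L. Qian, N. Spooner, H. Yuen. An efficient quantum parallel repetition theorem and applications. STOC 2024.

[CCC+25] B. Cavalar, B. Chen, A. Coladangelo, M. Gray, Z. Hu, Z. Ji, X. Li. A meta-complexity characterization of minimal quantum cryptography. arXiv:2510.07859.

[CIKK16] M. Carmosino, R. Impagliazzo, V. Kabanets, A. Kolokolova. Learning algorithms from natural proofs. CCC 2016.

[CL26] A. Cojocaru, L. Lewis. Equivalence between average-case hardness of learning and cryptography for mixed quantum states. arXiv:2608.14331.

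[CLS24] N.-H. Chia, D. Liang, F. Song. Quantum state learning implies circuit lower bounds. arXiv:2405.10242.

[DDV00] L. De Lathauwer, B. De Moor, J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 2000.

[FGSY25] B. Fefferman, S. Ghosh, M. Sinha, H. Yuen. The hardness of learning quantum circuits and its cryptographic applications. 2025.

[FS17] V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT 2017.

[GIKL24] S. Grewal, V. Iyer, W. Kretschmer, D. Liang. Improved stabilizer estimation via Bell difference sampling. STOC 2024.

[GKKT20] M. Guţă, J. Kahn, R. Kueng, J. Tropp. Fast state tomography with optimal error bounds. *J. Phys. A*, 2020.

[GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.

[HH24] T. Hiroka, M.-H. Hsieh. Computational complexity of learning efficiently generatable pure states. 2024.

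[HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

[HP07] P. Hayden, J. Preskill. Black holes as mirrors: quantum information in random subsystems. *JHEP*, 2007.

[KL18] P. Kothari, R. Livni. Improper learning by refuting. ITCS 2018.

[KS14] R. Koenig, J. Smolin. How to efficiently select an arbitrary Clifford group element. *J. Math. Phys.*, 2014.

[KT25] D. Khurana, K. Tomer. Founding quantum cryptography on quantum advantage, or, towards cryptography from #P hardness. STOC 2025.

[Li26] D. Li. The one and the many: polynomial-time shadow tomography. arXiv:2612.32995.

[LP26] C. Li, N. Parham. Natural proofs for quantum state preparation lower bounds. arXiv:2610.06826.

[OS17] I. Oliveira, R. Santhanam. Conspiracies between learning algorithms, circuit lower bounds, and pseudorandomness. CCC 2017.

[TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

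[Vad17] S. Vadhan. On learning vs. refutation. COLT 2017.

[VDTR13] A. Vitanov, F. Dupuis, M. Tomamichel, R. Renner. Chain rules for smooth min- and max-entropies. *IEEE Trans. Inf. Theory*, 2013.

[VZ12] S. Vadhan, C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC 2012.

[Web16] Z. Webb. The Clifford group forms a unitary 3-design. *Quantum Inf. Comput.*, 2016.
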